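\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand\e{\varepsilon}
\newcommand\R{\mathbb{R}}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\T{\mathcal{T}}
\newcommand\KL{\mathrm{KL}}
\newcommand\TV{\mathrm{TV}}
\newcommand\one{\mathbf{1}}

\title{A short proof of the sharp phase transitions in\\
high-dimensional changepoint detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiang and Gao found the detection boundary for a mean shift that occurs at a common,
unknown time in a sparse set of rows of a $p\times n$ Gaussian matrix, when $\log\log n$
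grows like a power of $p$. The boundary has four regimes, and their proof changes method
between regimes. We give a short, self-contained proof with one lower bound argument and
one upper bound argument, each covering all regimes and both one-sided and two-sided
changes. The lower bound uses a moment of order $1+\lambda$ of the likelihood ratio, with
no truncation. The upper bound counts the contrasts that exceed $1+\lambda$ times the
signal strength. The same $\lambda\in(0,1]$ serves in both, and the regimes enter only
through its value. The proof also shows that the minimax testing error tends to one
throughout the undetectable region.
\end{abstract}

\section{Introduction}

Testing a sequence for a shift in its mean is a classical problem \citep{page}. In many
current applications there are many sequences, and a shift affects a few of them at the
same place. Examples include copy number data in genetics \citep{efron} and brain imaging
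\citep{aston}. A basic model is a $p\times n$ mean matrix $\theta$ observed in standard
Gaussian noise, with hypotheses
\begin{align*}
&H_0:\ \text{no row of $\theta$ changes},\\
&H_1:\ \text{$s$ rows change at one unknown time, each by a standardized amount at least
$\rho$}.
\end{align*}
\citet{xg} study this problem as $p\to\infty$ with
\begin{equation}\label{3log}
\log\log\log n\sim a\log p,\qquad s\sim p^{1-\beta},\qquad a>0,\quad \beta\in(0,1).
\end{equation}
Let $d=1$ if the direction of the changes is known and $d=2$ if it is not. Their main
theorem says that the critical signal strength is given by
\begin{equation}\label{boundary}
\rho_d^*(a,\beta)^2\coloneqq
\begin{cases}
p^{(a-1+2\beta)/d} & a\le 1-2\beta,\\
(a-1+2\beta)\log p & 1-2\beta<a\le 1-4\beta/3,\\
2\bigl(\sqrt{1-a}-\sqrt{1-a-\beta}\bigr)^2\log p\quad & 1-4\beta/3<a\le 1-\beta,\\
p^{a-1+\beta} & a>1-\beta.
\end{cases}
\end{equation}

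This paper gives a simpler proof of that theorem. The idea is to express both bounds
through the same two numbers. Place a threshold at $(1+\lambda)\rho$, where
$0<\lambda\le1$. Roughly, let $B$ be the number of rows whose contrast exceeds the
threshold by chance, and let $A$ be the additional number due to the signal. We show that,
up to factors $p^{o(1)}$ and under mild side conditions, detection is
\[
\text{possible if}\quad A\log\Bigl(1+\frac AB\Bigr)\gg\log\log n,
\qquad
\text{impossible if}\quad \frac A\lambda\Bigl(\frac AB\Bigr)^{\lambda}\ll\log\log n.
\]
The two criteria differ only by the slack in $\log(1+r)\le r^\lambda/\lambda$. On the
curve \eqref{boundary}, an explicit $\lambda$ removes the slack. Checking this is a
substitution, and it is the only step in which the four regimes appear. No result from the
detection literature is used in the proof.

\subsection{Related literature in changepoint detection}

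\citet{lgs} determined the minimax testing rate for a sparse change up to constant
factors. Their rate involves $p\log\log(8n)$, which explains the triple logarithm in
\eqref{3log}. \citet{eh} obtained detection boundaries in a different asymptotic regime.
The one-sided curve \eqref{boundary} first appeared in \citet{cw}, for aligned segments of
elevated mean over a known baseline. \citet{hu} and \citet{pcv} treat multiple
changepoints. The simplest earlier proof of the theorem of Xiang and Gao that we know is
their own, and we compare with it in Section~\ref{sec:xg}.

\subsubsection{Organization of the paper}

Section~\ref{sec:main} states the theorems. Section~\ref{sec:related} describes what is
borrowed from earlier work and what is removed. Section~\ref{sec:overview} defines the test
and the prior. Appendix~\ref{app:proofs} proves the two bounds, using two elementary lemmas
from Appendix~\ref{app:lemmas}.

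\subsubsection{Notation}

We use $[k]=\{1,\dots,k\}$, and $\wedge,\vee$ for minimum and maximum. Row $j$ of $X$ is
$X_{j:}$, the indicator vector of $I\subseteq[n]$ is $\one_I$, and $\one=\one_{[n]}$. The
variable $Z$ is standard normal, with density $\phi$. The relations $\lesssim$ and $\asymp$
hide positive constants that do not depend on $p$, and $x_p\sim y_p$ means $x_p/y_p\to1$.
The law of the data with mean $\theta$ is $\P_\theta$, so $\P_0$ is pure noise.

\section{Main results}\label{sec:main}

We observe $X=\theta+E\in\R^{p\times n}$, where $E$ has independent $N(0,1)$ entries. The
null space $\Theta_0$ consists of all matrices with constant rows. For $t\in[n-1]$, define
\begin{equation}\label{vt}
v_t\coloneqq\sqrt{\frac{n}{t(n-t)}}\,\Bigl(\one_{[t]}-\frac tn\one\Bigr),
\end{equation}
a unit vector orthogonal to $\one$. A row that equals $\mu_{j1}$ through time $t^*$ and
$\mu_{j2}$ afterwards can be written, for some $\mu_j\in\R$, as
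\begin{equation}\label{rows}
\theta_{j:}=\mu_j\one+\delta_jv_{t^*},\qquad
\delta_j=\sqrt{\frac{t^*(n-t^*)}{n}}\,(\mu_{j1}-\mu_{j2}).
\end{equation}
For the alternative spaces $\Theta_1^{(1)}$ and $\Theta_1^{(2)}$ defined below, the minimax
testing error is
\[
\mathcal R_d(p,n,\rho,s)\coloneqq\inf_\psi\Bigl[\,\sup_{\theta\in\Theta_0}\P_\theta(\psi=1)
+\sup_{\theta\in\Theta_1^{(d)}}\P_\theta(\psi=0)\Bigr],
\]
where $\psi$ ranges over measurable maps from $\R^{p\times n}$ to $\{0,1\}$.

\subsection{One-sided changepoint}

Let $\Theta_1^{(1)}$ be the set of matrices of the form \eqref{rows}, with a common
$t^*\in[n-1]$, for which there is a set $S\subseteq[p]$ with $|S|\ge s$ such that
$\delta_j\ge\rho$ on $S$ and $\delta_j=0$ off $S$.

\begin{thm}\label{main1}
Fix $a>0$ and $\beta,\beta_1\in(0,1)$, assume \eqref{3log}, and set
$\rho=\rho_1^*(a,\beta_1)$.
\begin{enumerate}
\item (Lower Bound) For $\beta>\beta_1$, we have $\mathcal R_1(p,n,\rho,s)\to1$.
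\item (Upper Bound) For $\beta<\beta_1$, we have $\mathcal R_1(p,n,\rho,s)\to0$. This is
achieved by a test that depends only on $p$ and $n$.
\end{enumerate}
\end{thm}

This is Theorem 2.1 of \citet{xg}, with their conclusion $\mathcal R_1\not\to0$
strengthened to $\mathcal R_1\to1$.

\subsection{Two-sided changepoint}

Define $\Theta_1^{(2)}$ in the same way, with $|\delta_j|\ge\rho$ in place of
$\delta_j\ge\rho$. The next statement contains Theorem 2.2 of \citet{xg}.

\begin{thm}\label{main2}
Theorem~\ref{main1} holds with $\rho_2^*$ and $\mathcal R_2$ in place of $\rho_1^*$ and
$\mathcal R_1$.
\end{thm}

\begin{remark}
The displayed definitions in \citet{xg} have $|S|\le s$. Read literally, this allows
$S=\emptyset$, and then no test is consistent. Their informal statement of the problem has
exactly $s$ changing rows, and their proofs use at least $s$, the other rows being
constant. Our proof covers both readings: the prior changes exactly $s$ rows, and the test
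succeeds whenever at least $s$ rows change.
\end{remark}

\section{Connections to related works}\label{sec:related}

\subsection{Connection to the proof of Xiang and Gao}\label{sec:xg}

For the lower bound, \citet{xg} compute a second moment in the first two regimes of
\eqref{boundary}. In the third regime they truncate, sort the rows into four classes, and
bound the contribution of each class to the log likelihood ratio. The fourth regime uses
another prior, and the two-sided problem another calculation. Here all of this is replaced
by inequality \eqref{kl} and the one-row estimate in Lemma~\ref{lem:moment}.

For the upper bound, they use a penalized Berk--Jones statistic. Its Type I error needs a
tail bound for uniform order statistics, proved with Beta integrals and Stirling's formula.
Its Type II error takes five calculations, some with subcases. Here the Type I error is a
union bound over exact $p$-values, and the Type II error is one calculation.

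We keep their geometric grid of ratio about $\log n$ for the lower bound, and their use of
a fine grid for the upper bound. Both go back to the dyadic grid of \citet{lgs}. The
identity \eqref{corr} behind the grids is also in their paper. It is the classical time
change of a standardized Brownian bridge \citep{ad}, and we rederive it. We do not address
their further results on two changepoints and on a second calibration.

\subsection{Connection to sparse signal detection}

For a known changepoint location, the problem is that of sparse normal means
\citep{ingster,dj,cjj,caiwu}. Lower bounds there are usually proved by a truncated second
moment or by the Hellinger distance. For an unknown location, the step of separating the
true location's likelihood ratio from the others appears in \citet{cw}, \citet{hu} and
\citet{xg}.

Our test is of the type introduced by \citet{bj}. The form with integer thresholds and
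exact binomial tails is taken from \citet{pcv}, who use it to obtain rates up to constant
factors. We show that it attains the sharp boundary by itself, including in the dense
regime. In the two middle regimes our threshold $(1+\lambda)\rho$ equals $2\rho$ or
$\sqrt{2(1-a)\log p}$. These are the thresholds of \citet{xg} and, for $a=0$, of
\citet{dj}.

\subsection{Connection to fractional moment methods}

Inequality \eqref{kl} adapts an argument from channel resolvability
\citep{hayashi06,hayashi11}, where the divergence of a mixture over independent random
codewords is bounded by a fractional moment. The argument needs only a bound on pairwise
cross moments, so it applies to our dependent likelihood ratios. The pointwise inequality
in Lemma~\ref{lem:moment} is of the kind used by \citet{vbe}. Fractional moments of
Gaussian likelihood ratios also appear in \citet[Lemma 3.1]{rpr}, for estimating the date
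of a change. None of these tools is new. What we add is their use for this boundary,
together with the identity \eqref{identity}, which ties the moment of order $1+\lambda$ to
the count at threshold $(1+\lambda)\rho$.

\section{Overview of calculations}\label{sec:overview}

From now on $d\in\{1,2\}$ is fixed, $\rho=\rho_d^*(a,\beta_1)$, $\beta\ne\beta_1$, and $p$
is sufficiently large. Put $b\coloneqq\lceil\log n\rceil$. By \eqref{3log},
$\log b=p^{a+o(1)}$. Thus $b$ grows faster than every power of $p$, while $\rho$ is at most
a power of $p$.

We work with the contrasts $Y_{jt}\coloneqq\langle X_{j:},v_t\rangle$. For fixed $t$ they
are independent across rows. They are standard normal under $H_0$, and
$N(\delta_j\langle v_t,v_{t^*}\rangle,1)$ under \eqref{rows}. For $t\le u$, the vectors in
parentheses in \eqref{vt} have inner product $t(n-u)/n$, so
\begin{equation}\label{corr}
\langle v_t,v_u\rangle=\sqrt{\frac{t(n-u)}{u(n-t)}}=e^{-|g(t)-g(u)|},
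\qquad g(t)\coloneqq\frac12\log\frac{t}{n-t}.
\end{equation}

The two numbers from the introduction are
\begin{equation}\label{AB}
A\coloneqq s\kappa\,e^{-\lambda^2\rho^2/2},\qquad
B\coloneqq p\,e^{-(1+\lambda)^2\rho^2/2},\qquad
\text{where }\kappa\coloneqq(1\wedge\rho)^d.
\end{equation}
Lemma~\ref{lem:lambda} provides $\lambda=\lambda_p\in(0,1]$ and a constant $c>0$ such that
\begin{alignat}{3}
A(A/B)^\lambda&\le\lambda p^{a-c}&\quad\text{and}\quad\lambda&\ge p^{c-a}
&\qquad&\text{if }\beta>\beta_1,\label{condL}\\
A\log(1+A/B)&\ge p^{a+c}&\quad\text{and}\quad A&\ge p^{c}
&\qquad&\text{if }\beta<\beta_1.\label{condU}
\end{alignat}
The proofs use nothing else about the formula \eqref{boundary}.

\subsection{Upper bound}\label{sec:test}

The values $g(1),\dots,g(n-1)$ lie in an interval of length $b$. Cut it into $b^2$ pieces
of length $1/b$. For each piece that contains some $g(t)$, select one such $t$, and call
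the resulting set $\T$. Then $|\T|\le b^2$, and by \eqref{corr},
\begin{equation}\label{net}
\text{for every $t^*\in[n-1]$ there is $t\in\T$ with }
\langle v_t,v_{t^*}\rangle\ge1-1/b.
\end{equation}
For $t\in\T$ and $\tau\in[b]$, let $N_{t,\tau}$ be the number of rows with $Y_{jt}>\tau$
if $d=1$, or with $|Y_{jt}|>\tau$ if $d=2$. This count has the same binomial law under
every $\theta\in\Theta_0$. Let $G_\tau(k)\coloneqq\P_0(N_{t,\tau}\ge k)$, for $k\in\R$, be
its tail function. The test is
\begin{equation}\label{test}
\psi=1\iff G_\tau(N_{t,\tau})\le b^{-4}\ \text{ for some }(t,\tau)\in\T\times[b].
\end{equation}

\subsection{Lower bound}\label{sec:prior}

Let $\T'\coloneqq\{1,b,b^2,\dots\}\cap[n-1]$ and $M\coloneqq|\T'|$. Then
$M\sim\log n/\log b$, and \eqref{corr} gives $\langle v_t,v_u\rangle\le\sqrt{t/u}$ for
$t<u$. Hence
\begin{equation}\label{packing}
\log M=p^{a+o(1)},\qquad
0<\langle v_t,v_u\rangle\le b^{-1/2}\quad\text{for distinct }t,u\in\T'.
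\end{equation}
Draw $\xi$ uniformly among the vectors with exactly $s$ nonzero entries in $\{0,1\}^p$ if
$d=1$, or in $\{0,\pm1\}^p$ if $d=2$. Independently draw $t$ uniformly from $\T'$, and set
$\theta=\rho\,\xi v_t^\top$. This matrix always belongs to $\Theta_1^{(d)}$. The resulting
law $\bar\P$ of $X$ has density $\bar L=M^{-1}\sum_{t\in\T'}L_t$ with respect to $\P_0$,
where
\begin{equation}\label{Lt}
L_t\coloneqq\binom ps^{-1}\sum_{|S|=s}\ \prod_{j\in S}\ell(Y_{jt}),\qquad
\ell(z)\coloneqq
\begin{cases}
e^{-\rho^2/2}\,e^{\rho z} & d=1,\\
e^{-\rho^2/2}\cosh(\rho z) & d=2.
\end{cases}
\end{equation}
By Pinsker's inequality,
\[
1\ge\mathcal R_d\ge1-\TV(\bar\P,\P_0)\ge1-\sqrt{\KL(\bar\P\,\|\,\P_0)/2}.
\]
It therefore suffices to show that $\KL(\bar\P\,\|\,\P_0)=\E_0[\bar L\log\bar L]$ tends to
zero.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Lower Bound for Theorems \ref{main1} and \ref{main2}}

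Let $\beta>\beta_1$, and use the prior of Section~\ref{sec:prior}. The function
$r\mapsto r^\lambda$ is subadditive and concave, so for $x,y>0$,
\[
\log(x+y)\le\frac{(x+y)^\lambda-1}{\lambda}
\le\frac{x^\lambda}{\lambda}+\frac{y^\lambda-1}{\lambda}
\le\frac{x^\lambda}{\lambda}+y-1.
\]
Take $x=L_t/M$ and $y=\bar L-x$. Multiply by $L_t/M$, sum over $t\in\T'$, and take
expectations:
\begin{equation}\label{kl}
\KL(\bar\P\,\|\,\P_0)\le\frac1M\sum_{t}\frac{\E_0L_t^{1+\lambda}}{\lambda M^\lambda}
+\frac1{M^2}\sum_{t\ne u}\E_0L_tL_u-1.
\end{equation}
Let $\xi'$ be an independent copy of $\xi$. For $t\ne u$, the Gaussian moment generating
function and \eqref{packing} give
\[
\E_0L_tL_u=\E\exp\bigl(\rho^2\langle\xi,\xi'\rangle\langle v_t,v_u\rangle\bigr)
\le\exp\bigl(p\rho^2/\sqrt b\bigr)=1+o(1).
\]
It remains to show that the first term of \eqref{kl} tends to zero.

Put $\e\coloneqq s/p$. Expanding the product below and keeping the terms with exactly $s$
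factors $\ell$, we get
\[
\prod_{j=1}^p\bigl(1-\e+\e\,\ell(Y_{jt})\bigr)
\ge\binom ps\e^s(1-\e)^{p-s}L_t\ge\frac{L_t}{p+1},
\]
because $s$ is a mode of the Binomial$(p,\e)$ law. The factors are independent under
$\P_0$, and \eqref{AB} gives the identity
\begin{equation}\label{identity}
p\,(\e\kappa)^{1+\lambda}e^{\lambda(1+\lambda)\rho^2/2}=A(A/B)^\lambda.
\end{equation}
So Lemma~\ref{lem:moment} yields
$\E_0L_t^{1+\lambda}\le(p+1)^2\exp\{2A(A/B)^\lambda\}$. By \eqref{condL} and
\eqref{packing},
\[
\frac{\E_0L_t^{1+\lambda}}{\lambda M^\lambda}
\le\frac{(p+1)^2}{\lambda}\exp\bigl\{-\lambda(\log M-2p^{a-c})\bigr\}
\le(p+1)^2p^a\exp\bigl\{-p^{c+o(1)}\bigr\}\to0.
\]
Hence $\mathcal R_d\to1$. \qed

\subsection{Upper Bound for Theorems \ref{main1} and \ref{main2}}

Let $\beta<\beta_1$, and use the test \eqref{test}.

\subsubsection*{Type I error}

Under any $\theta\in\Theta_0$, each $G_\tau(N_{t,\tau})$ is a valid $p$-value. There are at
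most $b^3$ of them, so $\P_\theta(\psi=1)\le b^3\cdot b^{-4}\to0$.

\subsubsection*{Type II error}

Fix $\theta\in\Theta_1^{(d)}$ and choose $t$ as in \eqref{net}. Put
\[
\tau\coloneqq\lceil(1+\lambda)\rho\rceil\in[b],\qquad N\coloneqq N_{t,\tau},\qquad
m\coloneqq1\wedge\rho.
\]
Define $\nu$ and $x$ by $\E_0N=\nu$ and $\E_\theta N=\nu+3x$. The Gaussian tail bound gives
$\nu\le pe^{-\tau^2/2}\le B$.

We first bound $x$ from below. Let $\pi(u)$ be the probability that a contrast of mean $u$
is counted in $N$. Then
\[
\pi'(u)=\phi(\tau-u)\,(1-e^{-2\tau u})^{d-1}.
\]
So $\pi$ increases on $[0,\infty)$, and it is even if $d=2$. For
$u\in[\rho-m/2,\,\rho-m/4]$ we have $0\le\tau-u\le\lambda\rho+2$ and $2\tau u\ge m$. Since
$1-e^{-m}\ge m/2$, it follows that $\pi'(u)\ge\frac12m^{d-1}\phi(\lambda\rho+2)$ on this
interval. For $j\in S$, the mean of $Y_{jt}$ is at least $\rho(1-1/b)\ge\rho-m/4$, in
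absolute value if $d=2$. For $j\notin S$ it is zero. Therefore
\[
x\ge\frac s3\bigl\{\pi(\rho-m/4)-\pi(0)\bigr\}
\ge\frac{s\kappa}{24}\,\phi(\lambda\rho+2)=\gamma A,
\qquad\gamma\coloneqq\frac{\phi(2)}{24}\,e^{-2\lambda\rho}<1.
\]
As $A\ge1$, definition \eqref{AB} forces $\lambda\rho\le\sqrt{2\log p}$, so
$\gamma=p^{-o(1)}$. Concavity gives $\log(1+\gamma r)\ge\gamma\log(1+r)$, and
\eqref{condU} now yields
\begin{equation}\label{xD}
x\ge p^{c-o(1)},\qquad
D\coloneqq x\log(1+x/\nu)\ge\gamma^2A\log(1+A/B)\ge p^{a+c-o(1)}.
\end{equation}
These lower bounds do not depend on $\theta$. In particular $D\ge4\log b$ for large $p$.

Let $z\coloneqq1+x/\nu$. Then $\E_0z^N=(1+x/p)^p\le e^x\le z^{\nu+x}$, where the last step
is $\log z\ge1-1/z$. By Markov's inequality,
\[
G_\tau(\nu+2x)\le z^{-(\nu+2x)}\,\E_0z^N\le z^{-x}=e^{-D}\le b^{-4}.
\]
Thus the test rejects whenever $N\ge\nu+2x$. Under $\P_\theta$, the count $N$ is a sum of
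independent indicators, so its variance is at most its mean $\nu+3x$. By Chebyshev's
inequality and $D\le x^2/\nu$,
\[
\P_\theta(\psi=0)\le\P_\theta(N<\nu+2x)\le\frac{\nu+3x}{x^2}\le\frac1D+\frac3x.
\]
By \eqref{xD}, this tends to zero uniformly over $\Theta_1^{(d)}$. \qed

\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:moment}
Let $\ell$ be as in \eqref{Lt} and $\kappa=(1\wedge\rho)^d$. For all $\rho>0$ and
$\e,\lambda\in(0,1]$,
\[
\E\bigl(1-\e+\e\,\ell(Z)\bigr)^{1+\lambda}
\le1+2(\e\kappa)^{1+\lambda}e^{\lambda(1+\lambda)\rho^2/2}.
\]
\end{lemma}

\begin{proof}
For $x\ge-1$, subadditivity gives $|(1+x)^\lambda-1|\le|x|^\lambda$. Integrating from $0$
to $x$,
\[
(1+x)^{1+\lambda}\le1+(1+\lambda)x+|x|^{1+\lambda}.
\]
Write $\ell=\ell(Z)$ and take $x=\e(\ell-1)$, which has mean zero. It remains to show that
\[
\E|\ell-1|^{1+\lambda}\le2\kappa^{1+\lambda}e^{\lambda(1+\lambda)\rho^2/2}.
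\]
If $\rho\ge1$, use $|\ell-1|^{1+\lambda}\le1+\ell^{1+\lambda}$ and
$\E\ell^{1+\lambda}\le e^{\lambda(1+\lambda)\rho^2/2}$. The latter is an equality for
$d=1$, and follows for $d=2$ by convexity. If $\rho<1$, the variance of $\ell$ is
$e^{\rho^2}-1$ for $d=1$ and $\cosh(\rho^2)-1$ for $d=2$. In both cases it is at most
$2\kappa^2$, and Jensen's inequality gives
$\E|\ell-1|^{1+\lambda}\le(2\kappa^2)^{(1+\lambda)/2}\le2\kappa^{1+\lambda}$.
\end{proof}

\begin{lemma}\label{lem:lambda}
Let $\rho=\rho_d^*(a,\beta_1)$, $s\sim p^{1-\beta}$ and
$0<c<\min\{a,\,1-\beta_1,\,|\beta-\beta_1|\}$. There is $\lambda=\lambda_p\in(0,1]$ such
that \eqref{condL} and \eqref{condU} hold for all large $p$.
\end{lemma}

\begin{proof}
Let $A_1$ be the value of $A$ when $s$ is replaced by $p^{1-\beta_1}$. Choose $\lambda$ as
in the table, where $x=\sqrt{1-a}$ and $y=\sqrt{1-a-\beta_1}$ in the third row. The last
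two columns come from substituting \eqref{boundary} into \eqref{AB}. In the first row
$\rho\le1$ and $\kappa^2=p^{a-1+2\beta_1}$. In the others $\rho\to\infty$ and $\kappa=1$.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|c}
\text{range of }a&\lambda&A_1&A_1/B\\ \hline
a\le1-2\beta_1&1&\asymp p^{(1+a)/2}&\asymp p^{(a-1)/2}\\
1-2\beta_1<a\le1-4\beta_1/3&1&p^{(3-a-4\beta_1)/2}&p^{(3a-3+4\beta_1)/2}\\
1-4\beta_1/3<a<1-\beta_1&y/(x-y)&p^a&1\\
a\ge1-\beta_1&\rho^{-2}&\asymp p^{1-\beta_1}&p^{-\beta_1}e^{1+\rho^2/2}
\end{array}
\]
The range of the third row says exactly that $0<2y<x$, so there $\lambda$ is a constant in
$(0,1)$. We claim that in every row
\begin{equation}\label{critical}
A_1\log(1+A_1/B)=p^{a+o(1)}\qquad\text{and}\qquad
\lambda^{-1}A_1(A_1/B)^\lambda=p^{a+o(1)}.
\end{equation}
In the first three rows $A_1/B\lesssim1$, and both expressions are of order
$A_1\cdot(A_1/B)\asymp p^a$. In the last row, $\log(A_1/B)\sim\rho^2/2$ if $a>1-\beta_1$.
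If $a=1-\beta_1$, then $\rho^2=2\beta_1\log p$ and $A_1/B=e$. Either way,
$(A_1/B)^\lambda\asymp1$, and both $\log(1+A_1/B)$ and $\lambda^{-1}$ equal
$p^{a-1+\beta_1+o(1)}$. This proves \eqref{critical}. We also see that in every row
$A_1\ge p^c$ and $\lambda\ge p^{c-a}$ for large $p$.

Finally, $A=wA_1$ with $w\sim p^{\beta_1-\beta}$. If $\beta<\beta_1$, then $w>1$, and
replacing $A_1$ by $A$ multiplies the first expression in \eqref{critical} by at least $w$.
This gives \eqref{condU}. If $\beta>\beta_1$, then $w<1$, and the replacement multiplies
the second expression by $w^{1+\lambda}\le w$. This gives \eqref{condL}.
\end{proof}

\end{document}
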